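# Quickest Flows without waiting: Sequential routing is nearly best possible

Claude

*Autonomous unpublished manuscript*

**Abstract**

Köhler, Möhring, and Spenke introduced quickest flows on undirected single-lane networks. They observed that, without time windows, serving $k$ commodities one after another is a $k$-approximation. We show that little more is possible if waiting is forbidden and transit times are edge-specific.

For two commodities, it is NP-hard to achieve a factor $2-\varepsilon$, even in grids with three rows. For every sufficiently large fixed $k$, it is NP-hard to achieve a factor $c\,k/\log^3 k$ in general graphs, where $c>0$ is an absolute constant. Both results hold without time windows and with polynomially bounded numbers. The constructions also show that waiting on edges can speed up a quickest flow by a factor arbitrarily close to 2 for two commodities, and by a factor $\Omega(k/\log^2k)$ for $k$ commodities. This factor never exceeds $k$.

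## 1 Introduction

Köhler, Möhring, and Spenke [13] model guided vehicles by integral flows over time. Edges are lanes on which vehicles cannot pass each other, and nodes are crossings with room for one vehicle. Without time windows, they find a quickest flow for one commodity in polynomial time. Routing $k$ commodities sequentially therefore gives a $k$-approximation. On the negative side they prove NP-hardness, including weak NP-hardness for two commodities without waiting in grids.

Sequential routing never has two commodities in the network at once, so one might expect much better algorithms. We prove that without waiting it is optimal for $k=2$, and optimal up to a factor $O(\log^3k)$ for every fixed $k$ in general graphs, unless P = NP.

### Related work

*Flows over time:* For fractional flows in directed networks, the multicommodity problem is NP-hard [11], but has a $(2+\varepsilon)$-approximation for any number of commodities [9]. In that model, storage in nodes speeds up a quickest flow by a factor of at most 2, and this is tight [9, 10]. Our results show that both bounds become almost linear in $k$ for vehicles on lanes. Arulselvan, Groß, and Skutella [2] prove non-approximability when every edge must be oriented once and for all, a restriction that is absent here.

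*Routing vehicles and packets:* Busch et al. [5] transfer the hardness of coloring to routing without waiting along *prescribed* paths. Bayen, Goodman, and Vinitsky [4] allow a free choice of walks in directed graphs and prove APX-hardness for the sum of trip times. In both papers the number of source-sink pairs grows with the input. Schüpbach and Zenklusen [16] give an $O(\sqrt k)$-approximation for $k$ single vehicles in a related model with waiting. In our setting, $k$ is fixed, edges are undirected, and every vehicle may take detours. We know of no published lower bound larger than 1 on the approximation factor in this setting without time windows.

*Techniques:* Encoding a graph by periods that are products of primes is known from periodic scheduling [3, 12]. For large $k$ we use a theorem of Chan [6] and the conflict graph of Feige et al. [7]. Giving every commodity its own scale resembles the use of job frequencies in lower bounds for job shops [8, 14].

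### The model

We use the model of [13] without time windows. An instance consists of an undirected graph with positive integral transit times $\tau(e)$, and $k$ commodities with sources $s_i$, sinks $t_i$, and integral demands $d_i$. In a flow *without waiting*, each of the $d_i$ units of commodity $i$ starts at a non-negative integral time and follows an $s_i,t_i$-walk without stopping. The rules are:

* **(R1)** At most one unit enters an edge at each time step.
* **(R2)** Two units are never in the interior of an edge at the same moment while moving in opposite directions.
* **(R3)** At most one unit traverses a node at each time step.

A unit does not traverse a node by starting or ending there. Thus, as in [13], a source can feed all its edges simultaneously. Rule (R3) does apply to units passing through a terminal.

A unit *turns* if it leaves a node along the edge on which it arrived. By (R1) and (R2),

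$$\text{two turns at the same end of an edge } e \text{ are at least } 2\tau(e) \text{ time steps apart.}\tag{1}$$

Let $\mathrm{OPT}$ be the minimum time horizon without waiting. Let $\mathrm{OPT}_w$ be the minimum if units may wait on edges, where they cannot be passed. By [13, Theorem 1], the optimal horizon $T_i$ of commodity $i$ alone is computable in polynomial time and is not improved by waiting. Hence

$$\mathrm{OPT}\le T_1+\dots+T_k\le k\cdot \mathrm{OPT}_w\le k\cdot\mathrm{OPT}.\tag{2}$$

### Outline

Section 2 treats two commodities in grids. Section 3 treats $k$ commodities in general graphs. The sections are independent, and each ends with its consequence for the ratio $\mathrm{OPT}/\mathrm{OPT}_w$.

## 2 The two commodity case

**Theorem 1.** *For every $\varepsilon>0$, it is NP-hard to approximate the quickest flow problem with two commodities, without waiting and without time windows, within $2-\varepsilon$. This holds in grids with three rows and with polynomially bounded demands and edge-specific transit times.*

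The two commodities will travel in opposite directions along a long road with a yard in the middle. They can pass each other only if one of them keeps moving inside the yard for a long time.

### 2.1 The construction

We reduce from VERTEX COVER in triangle-free graphs. This problem is NP-hard, since subdividing an edge twice increases the cover number by exactly one.

Let $H$ be triangle-free with edges $1,\dots,r$, and let $1\le g\le r$ be the budget. Give the vertices $u$ distinct, polynomially bounded primes $\pi_u>10r$. For an edge $j=uv$, put $\tau_j=g\pi_u\pi_v$, and let $\tau^*=\max_j\tau_j$.

Given integral *phases* $\psi_1,\dots,\psi_r$, the *visit times* of $j$ are the elements of $\psi_j+2\tau_j\mathbb Z$. The phases are *separated* if visit times of different edges always differ by at least 2. The next lemma is a variant of the known reductions for periodic scheduling [3, 12].

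**Lemma 2.** *If separated phases exist, then $H$ has a vertex cover of size at most $g$. If $H$ has such a cover, then there are separated phases that are all even.*

*Proof.* Given separated phases, put edge $j$ into class $\lfloor(\psi_j \bmod 2g)/2\rfloor$. Disjoint edges $j,j'$ have $\gcd(2\tau_j,2\tau_{j'})=2g$. If they were in one class, two of their visit times would differ by at most 1. So the edges of a class intersect pairwise. As $H$ is triangle-free, one vertex covers the class.

Conversely, number the vertices of a cover starting from 0, and let $c(j)$ be the number of a vertex covering $j$. Put $\psi_j=2c(j)+2gj$. If $c(j)\ne c(j')$, the visit times of $j$ and $j'$ differ modulo $2g$. If $c(j)=c(j')$ is the number of $u$, they differ modulo $2g\pi_u$. Distinct even numbers differ by at least 2. □

The *yard* consists of the following edges:

* a path $w_0,w_1,\dots,w_{4r}$ and chords $w_{4j-3}w_{4j}$ for $j=1,\dots,r$. These *short* edges have transit time 1, and each chord closes a square;
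* a *siding* $w_{4j}x_j$ with transit time $\tau_j$ for each $j$.

We add edges $sw_0$ and $w_0t$ with a transit time $L$ to be chosen later. Figure 1 places this graph in a $3\times(2r+1)$ grid. All other grid edges get transit time $4L$.

```
 t      .      x1     .      x2
 |             |             |
 w0 --- w1 --- w4 --- w5 --- w8 --- ...
 |      |      |      |      |
 s      w2 --- w3     w6 --- w7
```
*Figure 1: The road $s,w_0,t$ and the yard.*

Commodity 1 sends $N=4(\tau^*)^2+5r+2$ units from $s$ to $t$. Commodity 2 sends $5r$ units from $t$ to $s$.

### 2.2 Proof of non-approximability

**Lemma 3.** *If $\mathrm{OPT}<4L$, then separated phases exist.*

*Proof.* Consider a flow with horizon less than $4L$. Every unit traverses each of the two road edges exactly once and otherwise stays in the yard.

We first bound the number of units in the yard during a step $(\theta,\theta+1)$. By (1), each siding holds at most one unit. The units on short edges start at distinct nodes and end at distinct nodes. Moreover,

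$$\text{in one step, short edges cannot be used both to leave and to reach } w_0,\tag{3}$$

because $w_0$ has only one short edge. So at most $4r$ units are on short edges, and at most $5r$ are in the yard.

Let $a_i$ be the time at which the last unit of commodity $i$ arrives at $w_0$ from its source. Then $a_i<3L$. A unit of commodity 2 that enters $w_0s$ at a time in $[L,a_1)$ would meet the last unit of commodity 1 head-on. Hence commodity 2 does not leave the yard before $a_1$. Symmetrically, commodity 1 does not leave it before $a_2$.

It follows that at most $5r$ units of commodity 1 arrive before $a_2$. Thus
$$a_1-a_2\ge N-5r-1=4(\tau^*)^2+1.$$
In every step between $a_2$ and $a_1$, all $5r$ units of commodity 2 are in the yard. So every siding is occupied and exactly $4r$ units are on short edges. In particular, for suitable phases, siding $j$ is entered during $[a_2,a_1-1]$ exactly at the visit times of $j$.

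Two sidings cannot be entered at the same time in this interval, since $4r+2$ units would leave $4r+1$ nodes. Suppose one siding is entered at time $\theta$ and another at time $\theta+1$. In the step between these times, the $4r$ units on short edges start from all path nodes except the entrance of the first siding. They end at all path nodes except the entrance of the second siding, whose occupant returns at time $\theta+1$. This contradicts (3).

The visit times of any two edges have a common period of at most $4(\tau^*)^2$. Any violation of separation would therefore appear in $[a_2,a_1-1]$. □

**Lemma 4.** *If there are even separated phases, then $\mathrm{OPT}\le 2L+Y$, where $Y=O(N+r\tau^*)$ does not depend on $L$.*

*Proof.* Call $4r+2$ consecutive times *quiet* if none is a visit time. Since $2\tau_j>200r^2$, any $(r+1)(4r+2)$ consecutive times contain at most $r$ visit times, and hence contain a quiet interval. We describe the movements in the yard in four stages.

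1. For $j=r,\dots,1$ in turn, a unit of commodity 2 runs along the path and reaches $w_{4j}$ at a visit time of $j$. From then on it shuttles along siding $j$. It meets no earlier unit on its way.

2. During a quiet interval, the other $4r$ units enter the path in consecutive steps until they occupy $w_1,\dots,w_{4r}$. From this position they proceed as follows. If the next time is not a visit time, every square rotates by one edge. If it is a visit time of $j$, the units on $w_1,\dots,w_{4j}$ move one path edge towards $w_0$ and then back, while the other squares rotate twice. This frees $w_{4j}$ for the shuttle and restores the position at an odd time.

3. Commodity 2 now occupies $w_0$ only at even times. The units of commodity 1 traverse $w_0$ at $N$ consecutive odd times.

4. During a quiet interval, the $4r$ units on the path leave towards $s$. Then the shuttles $j=1,\dots,r$ leave one after another.

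These stages take time $O(N+r\tau^*)$. Each road edge is used towards $w_0$ first and away from $w_0$ only afterwards. Shift the schedule so that the first unit reaches $w_0$ at time $L$. □

*Proof of Theorem 1.* Put $L=\lceil Y/\varepsilon\rceil$. By Lemmas 2–4, $\mathrm{OPT}\le(2+\varepsilon)L$ if $H$ has a cover of size at most $g$, and $\mathrm{OPT}\ge4L$ otherwise. Finally, $4/(2+\varepsilon)>2-\varepsilon$. □

The example in [13] for the benefit of waiting has three commodities and ratio $5/4$. Our construction shows that the bound 2 given by (2) is tight for two commodities.

**Corollary 5.** *For two commodities in grids with three rows and no time windows, the supremum of $\mathrm{OPT}/\mathrm{OPT}_w$ is 2.*

*Proof.* Let $H$ consist of two disjoint edges and let $g=1$. Then $\mathrm{OPT}\ge4L$. With waiting, commodity 2 parks one unit on each siding and each path edge, farthest first, and lets commodity 1 pass. The units on path edges then move on to $w_1,\dots,w_{4r}$, turn, and leave. The others follow one by one. So $\mathrm{OPT}_w\le2L+O(1)$ as $L\to\infty$. □

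## 3 The multicommodity case

**Theorem 6.** *There is a constant $c>0$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate the quickest flow problem with $k$ commodities, without waiting and without time windows, within $c\,k/\ln^3k$. This holds in general undirected graphs with polynomially bounded demands and edge-specific transit times.*

We cannot confine units to prescribed paths. A unit that is about to collide at a crossing can ride along a crossing lane and continue on a parallel lane of its own commodity. Our construction allows such rides but makes them accumulate. Each commodity crosses on a much finer scale than the previous one, so the rides of one commodity become obstacles for all later ones. The load on the crossed lane then grows exponentially with the total rate of the crossing commodities. Since this load is at most 1, the total rate must be small.

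The next lemma makes this precise. Throughout, $k\ge4$ is fixed and
$$R=4+3024\ln^2k.$$

**Lemma 7.** *Let $H$ be a graph with $n$ vertices, possibly with loops, and let $1\le K\le n$ be an integer. In polynomial time one can construct an instance with $k$ commodities and a number $T$, all numbers being polynomially bounded, such that:*

*(a) If $H$ has an independent set of $K$ loopless vertices, then $\mathrm{OPT}\le2T$.*

*(b) If $\mathrm{OPT}<hT$ for a positive integer $h\le k$, then there is a random set $S\subseteq V(H)$ with $\Pr[v,w\in S]\le k^{-4}$ for every edge $vw$ of $H$, and*
$$\frac{kK}{2h}\le Rn+k\,\mathbb E|S|.$$

We prove (a) in Section 3.1 and (b) in Section 3.2.

### 3.1 The construction

#### Offsets

We need a short list of delays that imitates a uniformly random delay. Random sampling provides it, as for Cayley expanders [1]. For a positive integer $\sigma$, a list $F$ of integers, and a function $b$ on $\mathbb Z$, put
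$$(A_Fb)(\theta)=\frac1{|F|}\sum_{f\in F}b(\theta+f),\qquad (Ub)(\theta)=\frac1\sigma\sum_{f=0}^{\sigma-1}b(\theta+f).$$

**Lemma 8.** *There is a constant $C$ with the following property. Let $\sigma\ge2$, $0<\eta<1$, and let $\varphi\ge C\eta^{-2}\ln(\sigma/\eta)$ be an integer. In time polynomial in $\sigma$ and $\varphi$, one can find a list $F$ of $\varphi$ numbers in $\{0,\dots,\sigma-1\}$ such that $\|A_Fb-Ub\|_2\le\eta\|b\|_2$ for all finitely supported $b$.*

*Proof.* By Parseval's identity, it suffices that the averages of $e^{\mathrm ifx}$ over $F$ and over $\{0,\dots,\sigma-1\}$ differ by at most $\eta$ for all $x\in[0,2\pi]$. Both averages are $\sigma$-Lipschitz. So it suffices that their real and imaginary parts differ by at most $\eta/4$ at $O(\sigma/\eta)$ equally spaced points.

For a uniformly random list, each of these conditions fails with probability at most $2e^{-\varphi\eta^2/32}$ by Hoeffding's inequality. For large $C$, these bounds sum to less than $1/2$. The standard method of pessimistic estimators [15] finds a list deterministically. □

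Let $Q$ be a large integer, chosen below. For $i=1,\dots,k$ put
$$D=16^k,\qquad \eta=\frac1{2kD},\qquad Z=Q^{k^2+1},$$
$$\sigma_i=Z^2Q^{2i-2},\qquad P_i=Q\sigma_i,\qquad T=P_k,\qquad m_i=\frac{20kT}{P_i}.$$
Note that $\sigma_{i+1}=QP_i$. Let $F_i$ be a list from Lemma 8 for $\sigma_i$ and $\eta$. We take all lists of the same size $\varphi=O_k(\ln Q)$.

#### Bundles, cells, and corridors

A *bundle* of width $W$ is a sequence of *rows*. Each row has $W$ nodes, numbered $0,\dots,W-1$. Nodes with the same number in consecutive rows are joined by *lane edges*. Some rows are *gates*, in which nodes $z$ and $z+1$ are joined by a *gate edge* for every $z<W-1$. The other rows are *plain*.

A *cell* of level $i$ consists of one bundle of width $W_i$ for each vertex $v$ of $H$. We call $v$ the *type* of the bundle.

A *corridor* of level $i$ is a sequence of $m_i$ cells. Lane edges join the last row of each bundle to the first row of the same type in the next cell. Further lane edges join $s_i$ to all nodes in the first rows of the first cell, and $t_i$ to all nodes in the last rows of the last cell. The lane edges of a corridor form $nW_i$ paths from $s_i$ to $t_i$, called *lanes*.

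There is one corridor of level 1. For each cell of level $i<k$, there is one corridor of level $i+1$, and that cell is the *parent* of all cells in this corridor. Let $M_i$ be the number of corridors of level $i$.

We define the bundles by induction on $i$, giving *labels* to some edges. The bundle of type $v$ in a cell of level $i$ begins and ends with a plain row. In between it has the following pieces, in a fixed order.

* For each neighbor $u$ of $v$ in $H$, there are two consecutive plain rows. The $W_i$ lane edges between them get the label $(i,v,u)$. A vertex with a loop is its own neighbor.
* For each label $\alpha=(j,w,v)$ with $j<i$, and each $D$-tuple $(e_1,\dots,e_D)$ of edges with label $\alpha$ in the parent cell, there is a *block* of $D$ consecutive gates. Repetitions in the tuple are allowed. Gate $g$ of the block is *assigned* to $e_g$, and its gate edges get the label $\alpha$.

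The number $N_i$ of gates in a cell of level $i$ depends only on the earlier levels. We put
$$W_i=40k^2(N_i+1)\varphi^D.$$
Give each $z\in\{0,\dots,W_i-1\}$ a tuple $(f_1(z),\dots,f_D(z))$ of entries of $F_i$, using each of the $\varphi^D$ choices equally often. In every block of level $i$, the lane edge with number $z$ between gates $g$ and $g+1$ has transit time
$$2\sigma_i+f_{g+1}(z)-f_g(z).$$
All other unlabeled lane edges of level $i$ have transit time $\sigma_i$. So every unlabeled lane edge of level $i$ has a transit time in $[\sigma_i,3\sigma_i]$.

#### Joining the levels

On a labeled edge, call the direction towards $t_i$, or towards higher node numbers in a gate, *forward*.

For $i=1,\dots,k-1$, replace each labeled edge $e$ of level $i$ by a path through all gates assigned to $e$. In the forward direction, this path visits the gates in the order of their cells in the corridor, and runs through each gate from node $0$ to node $W_{i+1}-1$. The new edges joining consecutive gates, and joining the first and last gate to the ends of $e$, are *links of level $i+1$*. The first and last link are *end links*. Every cell of the corridor contains a gate assigned to $e$, so all other links stay within a cell or join consecutive cells.

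All links, and the labeled edges of level $k$, get transit time $Z$. After all replacements, each labeled edge has become a path, which we call its *track*. We keep speaking of labeled edges and lanes with this understanding. By symmetry, edges with the same level and label have tracks of the same transit time.

Finally, the demands are
$$d_i=KM_iW_iT.$$

#### Size of the instance and proof of Lemma 7 (a)

Let $X_i$ be the number of row nodes in a cell of level $i$. Then $N_1=0$, $X_i\le W_i(2n+2n^2+N_i)$, and $N_{i+1}\le DX_i^D$. Hence $X_i\le(2n\varphi)^{O_k(1)}$. Since $\varphi=O_k(\ln Q)$, we can choose $Q=(2n)^{O_k(1)}$ such that
$$Q\ge20kD\quad\text{and}\quad Q\ge100kX_i\ \text{ for all } i.$$

Each level has at most $m_1\cdots m_k\le Q^{k^2}$ cells, and non-terminal nodes have degree at most 4. So the graph has at most $Z$ edges, and the construction is polynomial. All edges lying on tracks together have transit time at most $Z^2=\sigma_1$. A lane of level $i$ therefore has transit time at most
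$$3\sigma_i\left(\frac{m_iQ}{100k}+1\right)+\sigma_1\le0.6\,T+4\sigma_i\le T.$$

A gate with label $(j,w,v)$ belongs to a bundle of type $v$ and lies on the track of exactly one labeled lane edge, whose bundle has type $w$. Consequently, lanes are edge-disjoint, every non-terminal node lies on at most two lanes, and two lanes with such a common node have adjacent types.

Given an independent set of size $K$, use all lanes with these types and start one unit along each at times $0,\dots,T-1$. This satisfies all demands by time $2T$ and proves (a).

### 3.2 Analysis of an arbitrary flow

Fix a flow without waiting whose horizon is less than $\Theta=hT$, where $h\le k$. Divide $\{0,\dots,\Theta-1\}$ into consecutive *periods of level $i$*, each with $P_i$ time steps. A period of level $i>1$ is a union of periods of level $i-1$.

#### Most passages are clean

A *clean passage* through a bundle of level $i$ is a piece of the walk of a unit of commodity $i$ that

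* leads from the first to the last row within one period of level $i$,
* contains no turn, and
* consists of unlabeled lane edges and complete tracks of labeled edges of this bundle.

A clean passage may change lanes along gates. We count at most one clean passage for each unit and each cell.

**Lemma 9.** *There are at least $d_im_i/2$ clean passages on level $i$.*

*Proof.* There are at most $Z$ edges, each of transit time at least $Z$. By (1), the flow has at most $2\Theta$ turns. By (R3), terminals are traversed at most $2k\Theta$ times. We discard all units of commodity $i$ that turn or traverse a terminal. These are at most $4k^2T\le d_i/10$ units.

A corridor of level $i$ has at most $2N_i$ end links. By (R1), they are used at most $2N_i\Theta\le W_iT/10$ times. Discarding the units that use an end link of level $i$ loses at most another $d_i/10$ units.

For a cell $c$ of level $i$, let $\hat c$ be the set of row nodes of $c$ and all its descendants. Once the terminals and the end links of level $i$ are deleted, $\hat c$ is adjacent only to the corresponding sets of the preceding and following cells in its corridor. So each remaining unit passes through all $m_i$ such sets of one corridor.

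For each cell $c$ of that corridor, consider the first move of the unit from $\hat c$ to the next set or to $t_i$. Take the maximal piece of its walk inside $\hat c$ that precedes this move. These pieces are disjoint, and each is entered from the preceding set or from $s_i$. An interior node of a track can be left only along the track or along an unlabeled lane edge of a later level. Since the unit does not turn, a piece is a clean passage unless

1. it contains, is entered by, or is left by a link of level $i$,
2. it contains an unlabeled lane edge of a level greater than $i$, or
3. it does not lie within one period of level $i$.

At most $2N_i$ links of level $i$ are incident to a cell. So the first case affects at most $W_iT/10$ pieces per cell, and at most $d_im_i/10$ in total. An edge in the second case has transit time at least $\sigma_{i+1}\ge P_i$. So the last two cases affect at most $2\Theta/P_i\le m_i/10$ pieces per unit. At least $0.6\,d_im_i$ pieces remain. □

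A *chain* is a sequence of cells $c_1,\dots,c_k$ in which $c_i$ is the parent of $c_{i+1}$. Given a chain, let $a_i(v,\theta)$ be the number of clean passages through the bundle of type $v$ in $c_i$, during the period of level $i$ containing $\theta$, divided by $W_iP_i$. By (R3), $a_i(v,\theta)\in[0,1]$.

For a uniformly random chain, $c_i$ is uniform among the $M_im_i$ cells of level $i$. If $\theta$ is also uniformly random, Lemma 9 gives

$$\mathbb E\sum_{v}a_i(v,\theta)\ \ge\ \frac{d_im_i/2}{M_im_iW_i\Theta}=\frac K{2h}.\tag{4}$$

#### The load grows from level to level

Fix a chain and a label $\alpha=(j,w,v)$. For $i\ge j$, let $E_i$ be the set of edges with label $\alpha$ in $c_i$. A *run* through $e\in E_i$ is a piece of the walk of any unit that follows the track of $e$ directly from one end to the other. It is forward $(+)$ or backward $(-)$.

Count the runs through $e$ in direction $\pm$ that lie within the period of level $i$ containing $\theta$. Divide by $P_i$ and average over $e\in E_i$. Call the result $\lambda_i^\pm(\theta)$. By (R1), it lies in $[0,1]$. Put
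$$y_i=\sqrt{\lambda_i^+}+\sqrt{\lambda_i^-},\qquad \bar a_i(\theta)=\max\{0,\ a_i(v,\theta)-2/k\},\qquad \kappa=\frac1{216\ln k}.$$
The functions $y_i$ and $\bar a_i$ are constant on periods of level $i$.

The square roots account for two ways of avoiding a collision. If units ride along gates, the load increases. If they exploit times of unusually low load, then averaging over the longer period increases $y_i$ by concavity.

**Lemma 10.** *For $i>j$ and every period $I$ of level $i$,*
$$y_i(I)\ \ge\ \bigl(1+\kappa\,\bar a_i(I)\bigr)\cdot\operatorname*{avg}_{\theta\in I}y_{i-1}(\theta)-4^{-k}.$$

*Proof.* Write $\sigma,P,W,F$ for $\sigma_i,P_i,W_i,F_i$, and put $\bar a=\bar a_i(I)$. Let $Y$ and $\Lambda^\pm$ be the averages over $I$ of $y_{i-1}$ and $\lambda_{i-1}^\pm$. Call a run through an edge of $E_{i-1}$ *old* if it lies within a period of level $i-1$ contained in $I$.

*Step 1: Old load is inherited.* An old run through $e$ contains a run through every edge of every gate assigned to $e$. All edges of $E_{i-1}$ have equally many assigned gates in $c_i$. So old runs contribute $\Lambda^\pm$ to $\lambda_i^\pm(I)$.

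Let $\rho^\pm$ be the contribution of runs contained in clean passages through the bundle of type $v$ in $c_i$. These runs are additional, because old runs enter a gate by a link of level $i$, whereas clean passages enter it by a lane edge. Hence $\lambda_i^\pm(I)\ge\Lambda^\pm+\rho^\pm$.

Assume $\Lambda:=\Lambda^+\ge\Lambda^-$; the only change needed in the other case is noted in Step 3. Put $\rho=\rho^++\rho^-$, and let $u$ be the restriction of $\lambda_{i-1}^+$ to $I$. Concavity gives
$$y_i(I)\ge\sqrt{\Lambda+\rho}+\sqrt{\Lambda^-},\qquad Y\le\operatorname{avg}\sqrt u+\sqrt{\Lambda^-}\le2\sqrt\Lambda.$$
Therefore
$$y_i(I)-Y\ \ge\ \Delta:=\sqrt{\Lambda+\rho}-\operatorname{avg}\sqrt u\ \ge\ 0.$$
This proves the lemma if $\bar a=0$. It also does so if $\Lambda<9\ln k/D$, since then $\kappa\bar aY\le D^{-1/2}=4^{-k}$. In the remaining case it suffices to show

$$\Delta\ \ge\ 2\kappa\bar a\sqrt\Lambda=\frac{\bar a\sqrt\Lambda}{108\ln k}.\tag{5}$$

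Put $\ell=\lceil8\ln k/\Lambda\rceil$. Then $\ell\le9\ln k/\Lambda\le D$.

*Step 2: Times of low load.* Extend $u$ periodically from $I$ to $\mathbb Z$ and put $\tilde u=Uu$. Its average is $\Lambda$. Call $\theta$ *thin* if $\tilde u(\theta)<\Lambda/4$, and let $\beta$ be the fraction of thin times. Averaging the identity
$$\sqrt x=\frac{\Lambda+x}{2\sqrt\Lambda}-\frac{(\sqrt\Lambda-\sqrt x)^2}{2\sqrt\Lambda}$$
over $x=\tilde u(\theta)$, and using Jensen's inequality, we get

$$\operatorname{avg}\sqrt u\le\operatorname{avg}\sqrt{\tilde u}\le\sqrt\Lambda\,(1-\beta/8).\tag{6}$$

*Step 3: Few passages avoid all gate edges.* Fix a set $\Gamma\subseteq\{1,\dots,D\}$ of $\ell$ consecutive numbers. Consider a block of $c_i$ with label $\alpha$ and tuple $(e_1,\dots,e_D)$. Call a clean passage through its bundle during $I$ *straight* if it uses no gate edge of the gates $g\in\Gamma$ of this block. We claim that, averaged over the blocks with label $\alpha$,

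$$\text{the number of straight passages is at most } WP(2\beta+2/k).\tag{7}$$

Let $L$ be the common transit time of the tracks of $E_i$. Put $b_g(\theta)=1$ if an old forward run traverses node 0 of gate $g$ at time $\theta$, and $b_g(\theta)=0$ otherwise. Such a run traverses node $z$ at time $\theta+zL$. (If $\Lambda^->\Lambda^+$, use backward runs and replace $L$ by $-L$.) We have $|zL|\le\sigma_1\le\sigma$.

A straight passage goes through the gates of $\Gamma$ consecutively along a single lane $z$. For some integer $\theta$, it traverses gate $g\in\Gamma$ at time
$$\theta+zL+2\sigma g+f_g(z).$$
By (R3), different passages have different pairs $(z,\theta)$. Also $b_g(\theta+2\sigma g+f_g(z))=0$ for all $g\in\Gamma$. Indeed, a run at the same node and time would use only track edges there, so it would belong to another unit.

Let $I'$ be $I$ without its last $4\sigma D$ elements. Since $0\le zL+2\sigma g+f_g(z)\le4\sigma D$, at most $8\sigma D$ possible values of $\theta$ lie outside $I'$. For uniform $z$, the offsets $f_g(z)$ are independent and uniform on the list $F$. So the number of straight passages is at most
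$$W\Bigl(8\sigma D+\sum_{\theta\in I'}\prod_{g\in\Gamma}\bigl(1-(A_Fb_g)(\theta+2\sigma g)\bigr)\Bigr).$$

We replace the factors twice, using $|\prod x_g-\prod x'_g|\le\sum|x_g-x'_g|$ for numbers in $[0,1]$.

First replace $A_Fb_g$ by $Ub_g$. Since $\|b_g\|_2\le\sqrt P$, Lemma 8 and the Cauchy–Schwarz inequality show that the sum changes by at most $D\eta P$.

Next, let $u_e(\theta)$ be the number of forward runs through $e$ within the period of level $i-1$ containing $\theta$, divided by $P_{i-1}$. On $I$, the function $u$ is the average of $u_e$ over $e\in E_{i-1}$. The functions $b_g$ and $u_{e_g}$ have the same sum over every period of level $i-1$ in $I$. For $\theta\in I'$, the $\sigma$ consecutive times starting at $\theta+2\sigma g$ lie in $I$ and cut at most two of these periods. So $Ub_g$ and $Uu_{e_g}$ differ there by at most $2P_{i-1}/\sigma=2/Q$. Replacing the former by the latter changes the sum by at most $2DP/Q$.

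The three error terms add up to
$$8\sigma D+D\eta P+2DP/Q=(10D/Q+D\eta)P\le P/k.$$

Now average over the blocks. The edges $e_g$ are independent and uniform in $E_{i-1}$. The average number of straight passages is therefore at most
$$W\Bigl(P/k+\sum_{\theta\in I}\prod_{g\in\Gamma}\bigl(1-\tilde u(\theta+2\sigma g)\bigr)\Bigr).$$
For each $g$, the time $\theta+2\sigma g$ is thin for a fraction $\beta$ of all $\theta\in I$. By Markov's inequality, more than half of these $\ell$ times are thin for at most a fraction $2\beta$ of all $\theta$. For every other $\theta$, the product is at most $e^{-\ell\Lambda/8}\le1/k$. This proves (7).

*Step 4: The other passages add load.* There are $WP(\bar a+2/k)$ clean passages through the bundle during $I$. By (7), on average over the blocks, at least $WP(\bar a-2\beta)$ of them contain a run through an edge of a gate in $\Gamma$. We can choose $\lfloor D/\ell\rfloor\ge D/(2\ell)$ disjoint sets $\Gamma$, and a block has fewer than $DW$ gate edges. Hence
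$$\rho\ge\frac{\bar a-2\beta}{2\ell}.$$

If $\beta\ge\bar a/4$, then (6) gives $\Delta\ge\bar a\sqrt\Lambda/32$, which implies (5). Otherwise $\rho\ge\bar a/(4\ell)\ge\bar a\Lambda/(36\ln k)$. Then (5) follows from $\Delta\ge\sqrt{\Lambda+\rho}-\sqrt\Lambda$ and the inequality $\sqrt{1+x}\ge1+x/3$ for $0\le x\le1$. □

#### Proof of Lemma 7 (b)

Keep the chain and the label $(j,w,v)$ fixed, and define
$$\omega_i(\theta)=\prod_{l=i+1}^k\bigl(1+\kappa\bar a_l(\theta)\bigr),\qquad \Phi_i=\operatorname*{avg}_{0\le\theta<\Theta}y_i(\theta)\,\omega_i(\theta).$$
The weight $\omega_i$ is at most $2^k$ and is constant on periods of level $i$. Multiplying Lemma 10 by $\omega_i(I)$ and averaging over $I$ gives $\Phi_{i-1}\le\Phi_i+2^{-k}$. Since $\Phi_k\le2$, we obtain $\Phi_j\le3$.

Every clean passage through the bundle of type $w$ in $c_j$ contains a forward run through one of the $W_j$ edges of $E_j$. Thus $y_j(\theta)\ge\sqrt{a_j(w,\theta)}$.

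Call $\theta$ *critical* for the label $(j,w,v)$ if
$$a_j(w,\theta)\ge1/k\qquad\text{and}\qquad\sum_{i>j}a_i(v,\theta)\ge R-2.$$
At a critical time, $\sum_{i>j}\bar a_i(\theta)\ge R-4$. Since $1+x\ge e^{x/2}$ on $[0,1]$,
$$y_j(\theta)\,\omega_j(\theta)\ge k^{-1/2}e^{\kappa(R-4)/2}=k^{6.5}.$$
So at most a fraction $3k^{-6.5}$ of all times are critical for this label.

Now choose the chain and $\theta$ uniformly at random, and put
$$S=\Bigl\{v\in V(H):\ \sum_{i=1}^ka_i(v,\theta)>R\Bigr\}.$$
Suppose that both ends of an edge $vw$ lie in $S$. Let $j$ be the first level at which $a_j(v,\theta)$ or $a_j(w,\theta)$ is at least $1/k$, say the latter. Then $\sum_{i\le j}a_i(v,\theta)\le2$, so $\theta$ is critical for $(j,w,v)$. At most $2k$ labels belong to the edge $vw$. Hence
$$\Pr[v,w\in S]\le6k^{-5.5}\le k^{-4}.$$

Finally, $\sum_ia_i(v,\theta)$ is at most $k$ for $v\in S$ and at most $R$ otherwise. Summing (4) over all levels gives $kK/(2h)\le Rn+k\,\mathbb E|S|$. □

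### 3.3 Proof of non-approximability

Let $q=2^p-1\ge3$, and let $\mathcal C\subseteq\mathbb F_2^q$ be the Hadamard code with its zero coordinate removed. It has $q+1$ words, and each coordinate takes both values equally often. Consider systems of constraints
$$(x_{i_1},\dots,x_{i_q})\in b+\mathcal C$$
on Boolean variables, where $b\in\mathbb F_2^q$ may depend on the constraint. Constraints may be repeated.

Chan [6] proves that, for every fixed $q$ and $\varepsilon>0$, it is NP-hard to distinguish the following cases:

* **Yes:** some assignment satisfies at least a fraction $1-\varepsilon$ of the constraints.
* **No:** every assignment satisfies at most a fraction $(q+1)/2^q+\varepsilon$.

*Proof of Theorem 6.* Take the smallest admissible $q$ with $2^q\ge k$, so that $q=O(\ln k)$, and put $\varepsilon=2^{-q}$. Given $m$ constraints, form the conflict graph $H$ of [7]. Its $n=(q+1)m$ vertices are the pairs of a constraint and one of its accepted words. Two vertices, possibly equal, are adjacent if they give different values to occurrences of the same variable. Apply Lemma 7 with $K=\lceil m/2\rceil$.

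In the Yes case, the vertices that agree with a good assignment form an independent set of at least $K$ loopless vertices. So $\mathrm{OPT}\le2T$.

In the No case, every assignment agrees with at most $(q+2)m/2^q\le2n/k$ vertices. Suppose that $\mathrm{OPT}<hT$ for a positive integer $h\le k$, and let $S$ be the random set from Lemma 7 (b).

For a variable $x$ and a bit $b$, let $V_{x,b}$ be the multiset of vertices that give an occurrence of $x$ the value $b$, with one entry per occurrence. Then $|V_{x,0}|=|V_{x,1}|$ and $\sum_x|V_{x,0}|=qn/2$. Let $p_{x,b}$ be the fraction of $V_{x,b}$ that lies in $S$. Every member of $V_{x,0}$ is adjacent to every member of $V_{x,1}$, so
$$\mathbb E\min\{p_{x,0},p_{x,1}\}\le\sqrt{\mathbb E[p_{x,0}\,p_{x,1}]}\le k^{-2}.$$

Given $S$, assign to each $x$ a value $b$ that maximizes $p_{x,b}$. At most $\sum_x|V_{x,0}|\min\{p_{x,0},p_{x,1}\}$ vertices of $S$ disagree with this assignment. Hence
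$$\mathbb E|S|\le\frac{2n}k+\frac{qn}{2k^2}\le\frac{3n}k.$$
Lemma 7 (b) and $K\ge n/(2(q+1))$ now give
$$h\ \ge\ h^*:=\frac k{4(q+1)(R+3)}=\Omega\!\left(\frac k{\ln^3k}\right).$$

For large $k$, the largest integer below $h^*$ is a positive integer that violates this bound. So $\mathrm{OPT}\ge(h^*-1)T$ in the No case. Any approximation factor smaller than $(h^*-1)/2$ would distinguish the two cases. □

### 3.4 The benefit of waiting

**Theorem 11.** *For every sufficiently large $k$, there is an instance with $k$ commodities, edge-specific transit times, and no time windows such that $\mathrm{OPT}/\mathrm{OPT}_w=\Omega(k/\ln^2k)$.*

*Proof.* Apply Lemma 7 to a single vertex with a loop and $K=1$. In (b) we have $\mathbb E|S|\le k^{-4}$, which forces $h\ge k/(2(R+1))$. Thus $\mathrm{OPT}=\Omega(kT/\ln^2k)$.

With waiting, we use all lanes. At every non-terminal node shared by two lanes, reserve the even times for one lane and the odd times for the other. Start units along each lane at times $0,2,\dots,2T-2$. A unit waits for one step on an edge whenever it would otherwise reach the next node at a time of the wrong parity.

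All units of a lane wait at the same places and stay two time steps apart, so none catches up with another. Lanes are edge-disjoint, so the flow is feasible. Waiting at most doubles the travel time, and hence $\mathrm{OPT}_w\le4T$. □

**Remark 12.** *By (2), Theorem 6 is tight up to a factor $O(\ln^3k)$ and Theorem 11 up to a factor $O(\ln^2k)$. We do not close these gaps. Both theorems use terminals of large degree, so they do not apply to grids. Our hardness results make no claim about uniform transit times or about the problem with waiting.*
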